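# How Far Does Regularization Go? Strong Regret Lower Bounds in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization damps the oscillations of primal-dual methods for constrained Markov decision processes (CMDPs). Müller et al. (2024) used it to bound the regret without error cancellations by $\tilde O(K^{13/14})$ over $K$ episodes, and asked how close one can get to $\sqrt K$. Later variants reach $K^{5/6}$. We show that the exact exponent of their algorithm is $2/3$. On one fixed two-armed bandit, every choice of step size and regularization has strong regret $\Omega(K^{2/3})$. Conversely, once rewards are scaled into $[0,1/2]$, a suitable choice achieves $\tilde O(K^{2/3})$ in every unknown, strictly feasible CMDP. We also show that annealing the two parameters cannot recover $\sqrt K$, even with exact value functions: with two constraints, every monotone schedule whose step size decays no faster than $1/k$ has strong regret $\tilde\Omega(K^{4/7})$.

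## 1 Introduction

A learner in a CMDP must collect reward while keeping other expected returns above given thresholds. Primal-dual methods alternate a policy gradient step with a gradient step on the Lagrange multipliers. Their iterates tend to oscillate between unsafe and overly cautious policies, and the usual regret lets these errors cancel. The *strong regret* of Efroni et al. (2020) sums only the positive parts.

Müller et al. (2024) gave the first primal-dual algorithm with sublinear strong regret. It adds an entropy term for the policy and a quadratic term for the multipliers. Their exponent $13/14$ has since been lowered for variants of the method, but remains far from $1/2$. Kitamura et al. (2024) ask whether the analysis or the method is responsible. To our knowledge, no lower bound beyond the generic $\Omega(\sqrt K)$ was available. We therefore ask:

> ***What is the smallest strong regret that the regularized primal-dual method can achieve?***

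**Contributions.**

- With exact value functions, every admissible schedule of step sizes and regularization has worst-case strong regret $\tilde\Omega(K^{4/7})$ (Theorem 4.1). Admissible schedules include all polynomial ones with step-size exponent at most one, and may depend on $K$.
- With constant parameters, the online algorithm of Müller et al., including its bonuses and truncation, has strong regret $\Omega(K^{2/3})$ on a single instance (Theorem 5.1).
- This bound is tight up to logarithms, for any number of constraints (Theorem 5.2).

### 1.1 Related Work

The regularized scheme is due to Ding et al. (2023). Online, Kitamura et al. (2024) obtain $\tilde O(K^{6/7})$ with decaying parameters. Zuo et al. (2026) add safety margins and obtain $\tilde O(K^{5/6})$ regret with polylogarithmic violation. They conclude from their upper bounds that retuning cannot give $\sqrt K$. Tran et al. (2026) obtain a last-iterate complexity of $\tilde O(\epsilon^{-6})$ episodes. For discounted problems with exact values, Lu et al. (2026) prove $\tilde O(\epsilon^{-3.5})$ for a warm-started single-loop method and $\tilde O(\epsilon^{-2})$ with an inner loop.

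Strong regret $\tilde O(\sqrt K)$ is attainable by linear programming (Efroni et al., 2020) and by switching the multipliers between two extreme values (Stradi et al., 2025). Our lower bounds separate regularized gradient dynamics from these methods. They also contrast with Euclidean anchored gradient descent-ascent, whose gradient norm is $O(k^{-1/2})$ when both parameters decay as $k^{-1/2}$ (Surina et al., 2026).

Several ideas below have precedents. Bailey and Piliouras (2018) showed that simultaneous multiplicative updates gain energy. Cai et al. (2024) used the late return of a suppressed action to prove slow last-iterate convergence in games. One bad iterate costs little regret, so we must convert such a return into a lasting oscillation. Sokota et al. (2023) proved linear convergence in regularized games with a step size proportional to the regularization. Lemma 5.1 is an analogue for state-wise updates with estimation errors.

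## 2 Problem Formulation

**Constrained MDPs.** A CMDP has $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state and transitions $p$. Its rewards $r$ and constraint rewards $u=(u_1,\dots,u_I)$ are observed through samples in $[0,1]$. We write $V_f^\pi$ and $Q^\pi_{f,h}$ for the value and action value of a policy $\pi$ under a reward function $f$. An optimal policy $\pi^\star$ maximizes $V_r^\pi$ subject to $V_{u_i}^\pi\ge c_i$ for all $i$. We assume that some policy satisfies every constraint with slack at least $\Xi>0$, the *Slater gap*. A *bandit* is a CMDP with $S=H=1$.

**Strong Regret.** We study the sum of the two strong regrets,
$$\mathcal R(K)=\sum_{k\le K}[V_r^{\pi^\star}-V_r^{\pi_k}]_++\max_i\sum_{k\le K}[c_i-V_{u_i}^{\pi_k}]_+ .$$

**Notation.** We set $\sigma(x)=1/(1+e^{-x})$, and $\|\cdot\|$ is the Euclidean norm. The symbols $O,\Omega,o$ are uniform in all tuning parameters. The symbols $\lesssim$ and $\tilde O$ hide factors polynomial in $S,A,H,I,\Xi^{-1}$ and $\log(K/\delta)$, where $\delta$ is the confidence parameter.

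## 3 Primal-Dual Scheme

**Regularized Scheme.** Let $\Lambda=[0,\lambda_{\max}]^I$ and
$$\mathcal L_\tau(\pi,\lambda)=V^\pi_{r-\tau\log\pi}+\lambda^\top(V_u^\pi-c)+\tfrac\tau2\|\lambda\|^2 .$$
The scheme starts from the uniform policy and $\lambda_1=0$. It uses step sizes $\eta_k\in(0,1]$ and regularization parameters $\tau_k\in[0,1]$. With $\beta_k=\eta_k\tau_k$ and $\psi_k=-\log\pi_k$, the updates are
$$\begin{aligned}\pi_{k+1,h}(a|s)&\propto\pi_{k,h}(a|s)\exp\big(\eta_kQ^{\pi_k}_{r+\lambda_k^\top u+\tau_k\psi_k,h}(s,a)\big),\\ \lambda_{k+1}&=\mathrm{proj}_\Lambda\big((1-\beta_k)\lambda_k-\eta_k(V_u^{\pi_k}-c)\big).\end{aligned}\tag{1}$$

**Bandits.** In a bandit, $\pi_k$ is the softmax of logits that start at zero and follow
$$x_{k+1}=(1-\beta_k)x_k+\eta_k(r+\lambda_k^\top u).$$
Adding a constant to $r$, or to both $u_i$ and $c_i$, changes neither (1) nor the regret. For (1) we may thus use signed rewards of range at most one. If arms are pairs and all rewards are additive in the two coordinates, then $\pi_k$ is a product distribution.

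## 4 Lower Bound under Annealing

**Oscillations.** All our lower bounds use one planar system. Fix $p^\star\in\{1/2,3/4\}$, let $\sigma(x^\star)=p^\star$, and put $\varphi(y)=\sigma(x^\star+y)-p^\star$. Consider $z_k=(y_k,\mu_k)$ with
$$\begin{aligned}y_{k+1}&=(1-\beta_k)y_k+\gamma_k(\mu_k+\xi_k),\\ \mu_{k+1}&=\mathrm{clip}\big[(1-\beta_k)\mu_k-\gamma_k(\varphi(y_k)+\zeta_k)\big].\end{aligned}\tag{2}$$
Clipping is to $[-1,\lambda_{\max}-1]$, where $\lambda_{\max}\ge2$. In applications, $x^\star+y$ is a logit and $1+\mu$ is a multiplier. The *variation* of the offsets $o_k=(\xi_k,\zeta_k)$ on an interval is
$$\nu=\max_k\|o_k\|+\sum_k\|o_{k+1}-o_k\|.$$
The next two lemmas hold for a sufficiently small absolute constant $\epsilon_0>0$. Both are proved in Appendix A.

**Lemma 4.1 (Persistence).** *Let $0<\rho\le1/4$. Suppose (2) holds for $i\le k<j$ with $0\le\beta_k\le\gamma_k\le\epsilon_0$ and $\nu\le\epsilon_0\rho$. With sums over this range:*

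*(a) If $\sum\min\{\beta_k,\beta_k^2/\gamma_k^2\}\le\epsilon_0$ and $\|z_i\|\ge\rho$, then $\|z_j\|>\rho/10$.*

*(b) If $\sum\gamma_k^2\le\epsilon_0$ and $\|z_i\|\le\rho/10$, then $\|z_j\|<\rho$.*

*(c) If $\sum\gamma_k\ge1$ and $\|z_k\|\ge\rho$ throughout, then $\sum\gamma_k|\varphi(y_k)|\ge\epsilon_0\rho\sum\gamma_k$.*

**Lemma 4.2 (Expansion).** *Take two solutions of (2) with the same coefficients. Suppose that neither is clipped in step $k$, that $\gamma_k\le1$ and $\beta_k\le\epsilon_0\gamma_k^2$, and that $|\varphi'-\varphi'(0)|\le\epsilon_0\gamma_k$ between their $y$-coordinates. Then this step multiplies their distance in the norm $(\varphi'(0)y^2+\mu^2)^{1/2}$ by at least $1+\gamma_k^2/20$.*

**Lower Bound.** Call a schedule *admissible* if $(\eta_k)$ and $(\tau_k)$ are nonincreasing and $\eta_{2k}\ge\eta_k/2$ for all $k$. Constant parameters are admissible. So are the step-size and regularization schedules of Kitamura et al. and Zuo et al.

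**Theorem 4.1 (Annealed lower bound).** *There are absolute constants $K_0,\Xi_0>0$ with the following property. For every $K\ge K_0$, every admissible schedule and every $\lambda_{\max}\ge2$, there is a bandit with at most six arms, two constraints and Slater gap at least $\Xi_0$ on which (1) has*
$$\mathcal R(K)\ge K^{4/7}/\log^2K .$$

The proof is in Appendix B. Low regret forces $\tau_k$ to become small, and stability then forces $\eta_k$ to become small. From then on, oscillations are damped very slowly.

We start an oscillation at such a late time. A barely violated first constraint makes its multiplier drift upward. Logits average past multipliers, so a suppressed action returns only after the multiplier has overshot. It comes back in a short pulse, which displaces the second multiplier. The second constraint then oscillates for a long time.

## 5 Online Setup

### 5.1 Optimistic Model

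We recall Algorithm 1 of Müller et al., which we call RPD. For a triple $(h,s,a)$ visited $n$ times before the current episode, let $\bar r,\bar u_i,\bar p$ be the empirical means, taken as zero if $n=0$. The bonus is $b=b^r+b^p$, where
$$b^r=\sqrt{\frac{\log(6SAH(I+1)K/\delta)}{2(n\vee1)}},\qquad b^p=H\sqrt{\frac{2S+2\log(3SAHK/\delta)}{n\vee1}} .$$
With $\hat V_h=\langle\pi_{k,h},\hat Q_h\rangle$ and $\hat V_{H+1}=0$, the truncated estimates are
$$\begin{aligned}\hat Q_{f,h}&=\min\{H-h+1,\ \bar f+b+\bar p\hat V_{f,h+1}\}\qquad(f\in\{r,u_1,\dots,u_I\}),\\ \hat Q_{\psi,h}&=\psi_{k,h}+\min\{(H-h+1)\log A,\ b^p\log A+\bar p\hat V_{\psi,h+1}\}.\end{aligned}$$
RPD plays $\pi_k$ in episode $k$. It runs (1) with constant $\eta,\tau$, using $\hat Q_r+\lambda_k^\top\hat Q_u+\tau\hat Q_\psi$ and $\hat V_u$ in place of the exact values.

### 5.2 Lower Bound

**Theorem 5.1 (Online lower bound).** *There is a two-armed bandit with one constraint, positive Slater gap and deterministic rewards in $[0,1/2]$ on which RPD has*
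$$\mathbb E\,\mathcal R(K)=\Omega(K^{2/3}),$$
*uniformly over $\eta\in(0,1]$, $\tau\in[0,1]$, $\lambda_{\max}\ge2$ and $\delta\in[1/K,1)$.*

Informally, the regularization bias costs $\tau K$, while no step size removes the initial oscillation in fewer than order $\tau^{-2}$ episodes. The proof is in Appendix C.

### 5.3 Regret Analysis

Earlier online analyses measure the distance to the regularized solution of the true CMDP. We instead compare with a CMDP built from recent estimates. Only the recent *change* in the estimates then perturbs the dynamics. The proofs are in Appendix D.

Let $\mathcal M^\circ=(p^\circ,r^\circ,u^\circ,c)$ be any CMDP with rewards in $[0,1]$. Let $(\pi^\circ,\lambda^\circ)$ be the saddle point of its regularized Lagrangian over $\Lambda$, with $\pi^\circ$ soft-optimal at every state. Write $P^\circ$ and $P_k$ for the trajectory laws of $\pi^\circ$ and $\pi_k$ in $\mathcal M^\circ$, and set
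$$\Phi_k=\mathrm{KL}(P^\circ\|P_k)+\tfrac12\|\lambda_k-\lambda^\circ\|^2 .$$
The *residuals* in episode $k$ are $e_{f,h}=\hat Q_{f,h}-f_h^\circ-p_h^\circ\hat V_{f,h+1}$ for $f\in\{r,u_i,\psi\}$, where $\psi^\circ=\psi_k$. Put
$$\bar e=e_r+\lambda_{\max}\sum_ie_{u_i}+\tau e_\psi,\qquad G=H(2+I\lambda_{\max}).$$

**Lemma 5.1 (Contraction).** *Let $0<\tau\le1$, $\tau\log A\le1$, $\lambda_{\max}\ge1$ and $\eta\le\epsilon_1\tau/(H^3G^2)$ for a small absolute constant $\epsilon_1$. If all residuals in episode $k$ are nonnegative, then*
$$\Phi_{k+1}\le(1-\eta\tau/2)\Phi_k+O(\eta H\mathcal E_k),\qquad\mathcal E_k=\mathbb E_{P_k}\sum_h\min\{\bar e_h,\bar e_h^2/\tau\}.$$

The next lemma is essentially known (Tran et al., 2026).

**Lemma 5.2 (Error bounds).** *Suppose $\mathcal M^\circ$ has Slater gap at least $\Xi$, $\lambda_{\max}=3H/\Xi$ and $\tau\log A\le1$. In $\mathcal M^\circ$, the suboptimality and all violations of $\pi_k$ are at most $H\sqrt{\Phi_k}+\tau H(\log A+2/\Xi)$.*

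**Theorem 5.2 (Regret bound).** *Suppose the mean rewards $r,u_i$ lie in $[0,1/2]$. Let $\lambda_{\max}=3H/\Xi$, $\tau=K^{-1/3}$ and $\eta=\epsilon_1\tau/(H^3G^2)$. With probability at least $1-2\delta$, RPD has*
$$\mathcal R(K)\lesssim K^{2/3}.$$

Any CMDP meets the range condition after its observations and thresholds are halved, which only halves the regret. With $\delta=1/K$, Theorems 5.1 and 5.2 give matching exponents for the expected regret on the same class.

**Remark 5.1.** With exact values, take $\mathcal M^\circ$ to be the true CMDP, so that all residuals vanish. The two lemmas then give strong regret $\tilde O(K^{2/3})$ for (1). With $\tau\propto\epsilon$, they give an $\epsilon$-accurate last iterate after order $\epsilon^{-2}\log(1/\epsilon)$ steps, compared with $\epsilon^{-10}$ in Müller et al.

## 6 Conclusion

The exponent $13/14$ of Müller et al. can be lowered to $2/3$ and no further. For admissible schedules with exact values, the best exponent lies between $4/7$ and $2/3$, and we have not determined it. Theorem 4.1 rules out a $\sqrt K$ bound from any analysis that also applies to exact values, although it is not itself a statement about a particular estimator. Our lower bounds do not cover safety margins, separate primal and dual time scales, or optimistic gradient steps.

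## A Properties of the Planar System

**Proof of Lemma 4.1.** Let $E(z)=\int_0^y\varphi+\mu^2/2$. For $\|z\|\le1/2$, its Hessian has eigenvalues in $[1/8,1]$.

If (a) or (b) fails, some stretch of the trajectory crosses between $\|z\|\ge\rho$ and $\|z\|\le\rho/10$, with all intermediate states strictly between. Each of its steps has an endpoint of norm below $\rho$. The step is therefore unclipped and has length at most $2\epsilon_0(\|z_k\|+\rho)$. So the stretch lies in $\rho/20\le\|z\|\le2\rho$, and $E$ differs by at least $\rho^2/20$ between its ends.

Put $F_k(z)=E(z)+\zeta_ky+\xi_k\mu$. An unclipped step is
$$z_{k+1}-z_k=\gamma_k(\partial_\mu F_k,-\partial_yF_k)(z_k)-\beta_kz_k,$$
whose first term is orthogonal to $\nabla F_k$. On the stretch, $\|\nabla F_k\|^2$ and $\langle\nabla F_k,z_k\rangle$ are both of order $\rho^2$. Taylor's formula gives, for an absolute constant $C$,
$$\rho^2(\gamma_k^2/C-C\beta_k)\le F_k(z_{k+1})-F_k(z_k)\le C\rho^2\gamma_k^2 .$$
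The left side is at least $-O(\rho^2)\min\{\beta_k,\beta_k^2/\gamma_k^2\}$. By summation by parts, the middle terms add up to the change in $E$, with error at most $4\rho\nu$. Hence $E$ falls by at most $O(\epsilon_0\rho^2)$ in case (a), and rises by at most $O(\epsilon_0\rho^2)$ in case (b). Both are contradictions for small $\epsilon_0$.

For (c), cover at least half of $\sum\gamma_k$ by disjoint blocks with $\gamma$-sum in $[1/2,1]$. Suppose one block has $\sum\gamma_k|\varphi(y_k)|\le\epsilon\rho$ for a small constant $\epsilon$. Its initial and final parts of $\gamma$-sum about $1/8$ then contain indices $i',j'$ with $|y_{i'}|,|y_{j'}|\le64\epsilon\rho$. These are separated by $\gamma$-sum at least $1/5$, and $|\mu_{i'}|\ge\rho/2$.

On a block, $\prod(1-\beta_k)\ge1/4$, and a clipped value has modulus at least one. So from $i'$ on, $\mu_k$ keeps its sign and $|\mu_k|\ge\rho/8-\epsilon\rho-\nu\ge\rho/10$. It follows that
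$$|y_{j'}|\ge(\rho/10-\nu)/20-64\epsilon\rho,$$
a contradiction. Summing over blocks proves (c). ∎

**Proof of Lemma 4.2.** In the coordinates $(\sqrt{\varphi'(0)}\,y,\mu)$, the difference of the solutions is rotated and scaled by
$$\sqrt{(1-\beta_k)^2+\varphi'(0)\gamma_k^2}\ge1+\gamma_k^2/16-\beta_k,$$
up to a relative error of at most $\epsilon_0\gamma_k^2/\sqrt{\varphi'(0)}\le3\epsilon_0\gamma_k^2$. Here we used $\varphi'(0)\ge3/16$. ∎

## B Lower Bound under Annealing

We prove Theorem 4.1, using (2) with $p^\star=1/2$. Let
$$\iota=\log K,\qquad R=K^{4/7}/\iota^2,\qquad L=K/(400R).$$
Assume that $K$ is large and that every instance below has regret at most $R$. The *duration* of a set of episodes is the sum of their step sizes. Admissibility gives $\eta_{k+1}\ge\eta_k/2$, and $k'\eta_{k'}\ge k\eta_k/2$ for $k'\ge k$.

Define $Y_1=0$ and $Y_{k+1}=(1-\beta_k)Y_k+\eta_k$. Since $\tau_k$ is nonincreasing, induction gives $\tau_kY_k\le1$. Hence $0\le Y_{k+1}-Y_k\le\eta_k$. Let $t(v)$ be the first episode with $Y_k\ge v$. Then $\tau_k\le1/L$ for $k\ge t(L)$.

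**Step 1: the regularization becomes small.** Let $j=\lfloor K/4\rfloor$. Take two arms with reward gap $g=\min\{1,1/Y_j\}$ and constraints that always hold. Up to episode $j$, the logit gap is $gY_k\le1$, so $R\ge jg/4$. Therefore $Y_j\ge20L$, that is, $t(20L)\le K/4$.

**Step 2: the step size becomes small.** We claim that, for a large absolute constant $C_1$,
$$\eta_{t(2L)}\le\bar\eta:=C_1\iota/L .\tag{3}$$
Suppose not. We build two instances whose runs differ by one small impulse.

Choose $j$ with $L\le Y_{j-1}\le Y_j\le1.5L$ and $Y_j-Y_{j-1}\ge4/K$. Then
$$Y_{j+1}-Y_j\ge\eta_j(1-\beta_{j-1})(1-\tau_{j-1}Y_{j-1})\ge1/K .$$
Let $g=\log2/(3Y_j)$, $\omega=\epsilon_0$, $\epsilon=K^{-6}$ and $w=(1,0,-2)$. On arms $(a,a')\in\{1,2,3\}\times\{0,1\}$, set
$$r=gw_a-\omega a',\qquad u_1=-\tfrac12\mathbf 1\{a=2\}+\epsilon a',\qquad u_2=\omega a',\qquad c_2=\omega/2 .$$

In the first instance, $c_1=-1/2$, so the first multiplier stays zero. The probability of $a=2$ is $1/(1+e^v+e^{-2v})$ with $v=gY_k$. The denominator is strongly convex with minimizer $gY_j$, and $|gY_k-gY_j|\ge K^{-2}$ for $k\ne j$. Thus $V_{u_1}^{\pi_k}\ge V_{u_1}^{\pi_j}+\Omega(K^{-4})$ for all $k\ne j$.

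In the second instance, $c_1=V_{u_1}^{\pi_j}+\epsilon$. The first multiplier is now $\eta_j\epsilon$ in episode $j+1$ and zero in episode $j+2$. This changes later values of $u_1$ by $O(\epsilon)$, so the multiplier stays zero afterwards. The logits $y_{j+2}$ of $a'$ in the two runs differ by $\eta_j\eta_{j+1}\epsilon^2\ge K^{-14}$. In both instances, arm $(1,1)$ has slack $\Omega(1)$.

From episode $j+2$ on, both runs obey (2), where $1+\mu_k$ is the second multiplier, $\gamma_k=\omega\eta_k$, $\xi_k=0$ and $\zeta_k=\tau_k/\omega$. Hence $\nu=O(1/L)$.

Before $t(2L)$, Lemma 4.2 applies while both states have norm below $L^{-1/2}$, because $|\varphi'(y)-\varphi'(0)|\le y^2$ and $\eta_k>\bar\eta$. This interval has duration at least $L/3$, so $\sum\gamma_k^2\ge\omega^2C_1\iota/3$. For large $C_1$, the distance would grow by a factor $K^{15}$. Hence one run has $\|z_i\|\ge L^{-1/2}$ for some $i\in[j+2,t(2L)]$.

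Let $M=\lfloor\epsilon_0\omega^2L^2/2\rfloor=o(K)$. By Lemma 4.1(a), this run has $\|z_k\|\ge L^{-1/2}/10$ on $[i,i+2M]$. On $[i+M,i+2M)$, the step sizes agree within a factor two. Since $i,M\ge L$, they sum to at least
$$\frac{Mi\bar\eta}{2(i+2M)}\ge L\bar\eta/6\to\infty .$$
Lemma 4.1(c) now gives $\sum_k|\varphi(y_k)|=\Omega(L^{3/2})$.

If $y_k<0$, the second constraint is violated by $\omega|\varphi(y_k)|$. If $y_k>0$, at least that much reward is lost against the feasible policy with $a=1$ and $a'$ uniform. The regret is thus $\Omega(K^{9/14})>R$. This proves (3).

**Step 3: a late episode with a large lag.** Define $Z_1=0$ and $Z_{k+1}=(1-\beta_k)Z_k+\eta_kY_k$. For $k\ge2$, let $\bar Y_k=Z_k/Y_k$, a weighted average of earlier values of $Y$. Define the *lag* $D_k=Y_k-\bar Y_k\ge0$. Then
$$\bar Y_{k+1}-\bar Y_k=\eta_kD_k/Y_{k+1},\qquad|D_{k+1}-D_k|\le\eta_k,\qquad\bar Y_k\ge(Y_k-1)/2 .\tag{4}$$
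The last bound follows by induction from $Y_{k+1}^2\le(1-\beta_k)Y_k^2+2\eta_kY_k+\eta_k$.

Between $t(6L)$ and $t(14L)$, $\bar Y$ increases by at least $L/2$. By (3) and (4), some episode there has lag at least $L^2/(K\bar\eta)\ge1$.

Put $T=L/\iota^2$. Starting from that episode, move forward whenever an episode within duration $T$ has more than $1.1$ times the current lag. After $m$ moves, $1.1^m\le Y\le14L+1+mT$, so $m=O(\iota)$. We stop at an episode $j$ with $6L\le Y_j\le15L$ and
$$D_k\le1.1D_j\quad\text{within duration }T\text{ after }j .\tag{5}$$
Set
$$d=\frac1{20L},\qquad\theta=d\bar Y_j,\qquad\alpha=dD_j,\qquad\omega=\frac\alpha{\iota^2},\qquad\kappa=\frac1{500}.$$
Then $0.149\le\theta\le0.75$ and $\alpha\le\min\{\theta+d,\,0.38\}$. Moreover,
$$\alpha=\Omega(K^{-1/7}\iota^3),\qquad\alpha^3L=\Omega(\iota^{11}).\tag{6}$$

**Step 4: the main instance.** On arms $(a,a')\in\{0,1\}^2$, let
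$$r=-(\theta+\kappa)a-\omega a',\qquad u_1=a,\quad c_1=d,\qquad u_2=\kappa a+\omega a',\quad c_2=\omega/2 .$$
Arm $(1,1)$ has slack at least $\kappa$. Write $x_k,y_k$ for the logits of $a,a'$, and $\lambda_k,\,1+\mu_k$ for the two multipliers. With $v_k=\lambda_k-\theta+\kappa\mu_k$,
$$x_{k+1}=(1-\beta_k)x_k+\eta_kv_k,\qquad\lambda_{k+1}=\mathrm{proj}\big((1-\beta_k)\lambda_k+\eta_k(d-\sigma(x_k))\big).$$
In particular, $\lambda_k\le dY_k$. The pair $z_k=(y_k,\mu_k)$ obeys (2) with $\gamma_k=\omega\eta_k$, $\xi_k=0$ and $\zeta_k=(\tau_k+\kappa\sigma(x_k))/\omega$. Call an episode *idle* if $x_k\le-3\iota$, so that $\sigma(x_k)\le K^{-3}$.

**Claim.** *If $[i,i')\subset[t(2L),K]$ consists of idle episodes and has duration between $T/4$ and $T$, then $\|z_k\|\le\alpha/\iota$ for $i\le k\le i'$.*

On this interval, $\beta_k\le\gamma_k$, the sums $\sum\beta_k$ and $\sum\gamma_k^2$ are $o(1)$, and $\sum\gamma_k\to\infty$. Also $\nu=O(1/(L\omega))=o(\alpha/\iota)$. If the claim fails at one episode, Lemma 4.1(a,b) give $\|z_k\|\ge\alpha/(10\iota)$ throughout.

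In an idle episode, the violation or the reward loss is at least $\omega|\varphi(y_k)|-d$. For the reward loss, compare with the feasible policy with $\Pr(a=1)=d$ and $\Pr(a'=1)=1/2$. Since $d=o(\omega\alpha/\iota)$, Lemma 4.1(c) and (3) give regret
$$\Omega\Big(\frac{\omega\alpha T}{\iota\bar\eta}\Big)=\Omega(\alpha^2L^2/\iota^6)=\Omega(K^{4/7}\iota^4)>R .$$
This proves the claim. The remaining steps contradict it.

**Step 5: the pulse starts near $j$.** Let $k_1$ be the first non-idle episode with $Y_k\ge150\iota$, or $t(16L)$ if that comes earlier. In this step, $k\le k_1$.

We first bound $z_k$ crudely. Since $\mu_k\ge-1$, we have $y_k\ge-\omega Y_k$. So if $k<k_1$ and $y_k\le-10$, then $k$ is idle and $\tau_k\le\omega/10$. During an excursion of $y$ below $-10$, a negative $\mu$ therefore gains at least $\gamma_k/3$ per step, and a nonnegative $\mu$ stays nonnegative. Thus $y$ decreases only over steps of $\gamma$-sum at most $4$, and $y_k\ge-15$.

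Similarly, during an excursion of $\mu$ above $1$, a negative $y$ gains at least $\gamma_k$ per step, and a nonnegative $y$ stays nonnegative. Thus $\mu$ increases only over steps of $\gamma$-sum at most $16$, by at most $\gamma_k/2$ each. Hence $\mu_k\le10$.

It follows that $x_k\le Y_k(dY_k-\theta+10\kappa)\le-Y_k/50$ while $Y_k\le2.1L$. So $Y_{k_1}>2.1L$. Applying the claim to the preceding idle episodes gives $\|z_k\|\le\alpha/\iota$ whenever $Y_k>2.1L$.

The difference $dY_k-\lambda_k\ge0$ is $O(\iota/L)$ up to $t(150\iota)$. It then grows by at most $K^{-3}$ per idle episode. Solving the linear recursion for $x$ gives, when $Y_k>2.1L$,
$$x_k=dZ_k-\theta Y_k+\kappa y_k/\omega+O(\iota)=dY_k(\bar Y_k-\bar Y_j)+O(\iota).\tag{7}$$

Within duration $O(\iota/\alpha)=o(\alpha L)$ of $j$, (4) shows that the nondecreasing sequence $\bar Y$ grows by at least $\alpha$ per unit duration. By (7), $k_1$ lies within duration $O(\iota/\alpha)$ of $j$: earlier episodes are idle, and a later one would have $x_k>0$. In particular, $k_1<t(16L)$, and
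$$x_{k_1}=-3\iota+o(1),\qquad\lambda_{k_1}=\theta+\alpha+o(\alpha),\qquad\|z_{k_1}\|\le\alpha/\iota .$$

**Step 6: the pulse displaces the second multiplier.** Let $J_k=\sum_{k_1\le i<k}\eta_i\sigma(x_i)$. Let $k_2>k_1$ be the first episode that is idle, has $J_k>(2-\kappa^2)\alpha$, or lies more than duration $20\iota/\alpha$ after $k_1$.

By induction on $k\in[k_1,k_2]$, no projection is active, $y_k=O(\alpha/\iota)$, $x_k=O(\iota)$, and
$$\lambda_k=\theta+\alpha-J_k+o(\alpha),\qquad\mu_k=-\kappa J_k+o(\alpha).\tag{8}$$
Indeed, $y$ moves at rate $O(\omega\alpha)$ and $x$ at rate $O(\alpha)$ per unit duration. The terms omitted from (8) accumulate at rate $O(1/L+\omega\alpha/\iota)=O(\alpha^2/\iota^3)$. The stopping rule and $\theta\ge\alpha-d$ keep $\lambda_k\ge\kappa^2\alpha-o(\alpha)>0$.

Consider the energy
$$U_k=v_k^2/2+(1+\kappa^2)\log(1+e^{x_k}).$$
Its leading first-order increments cancel, leaving
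$$|U_{k+1}-U_k|=O\big(\eta_k(\alpha^3/\iota^3+\iota/L+\bar\eta)\big).$$
By (6), the total change is $o(\alpha^2)$, so $U_k=\alpha^2/2+o(\alpha^2)$. Hence $x_k<0$ and $|v_k|\le\alpha+o(\alpha)$.

By (8), $v_k=\tilde v_k+o(\alpha)$, where $\tilde v_k=\alpha-(1+\kappa^2)J_k$ is nonincreasing. Thus $J_k\le(2+o(1))\alpha/(1+\kappa^2)$, which excludes the second stopping condition. To exclude the third, split the pulse into three phases.

- While $\tilde v_k\ge\alpha/2$, $x$ rises at rate at least $(1/2-o(1))\alpha$ within $(-3\iota,0)$. This phase has duration at most $7\iota/\alpha$.
- While $|\tilde v_k|<\alpha/2$, the energy gives $\sigma(x_k)\ge\alpha^2/6$. This phase has duration at most $7/\alpha$.
- Once $\tilde v_k\le-\alpha/2$, $x$ falls to $-3\iota$ within duration $7\iota/\alpha$.

So $k_2$ is idle. Since $x$ has just decreased, the energy forces $v_{k_2}=-\alpha+o(\alpha)$. Therefore $J_{k_2}=(2+o(1))\alpha/(1+\kappa^2)$, and
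$$\kappa\alpha\le\|z_{k_2}\|\le2\kappa\alpha,\qquad dY_{k_2}-\lambda_{k_2}\ge1.9\alpha .\tag{9}$$

**Step 7: no second pulse follows.** Suppose that $k_2,\dots,k$ are idle and that $k$ lies within duration $T/2$ of $k_2$. Lemma 4.1(b) gives $|\mu_k|\le20\kappa\alpha$.

In idle episodes, $\lambda$ is not projected and $dY-\lambda$ shrinks at most by the factors $1-\beta_i$. Hence $dY_k-\lambda_k\ge1.8\alpha$. By (4), (5) and the monotonicity of $Y$,
$$dY_k-\theta=dD_k+d(\bar Y_k-\bar Y_j)\le1.2\alpha .$$
Thus $v_k\le-\alpha/2$, and
$$x_{k+1}\le-3\iota+\eta_k(3\iota/L-\alpha/2)\le-3\iota .$$
So all episodes within duration $T/2$ after $k_2$ are idle. They precede $t(20L)\le K/4$. The claim gives $\|z_{k_2}\|\le\alpha/\iota$, contradicting (9). ∎

## C Online Lower Bound

We prove Theorem 5.1. Let $\omega=\epsilon_0/2$. The two arms have $(r,u)=(0,\omega)$ and $(\omega,0)$, and the threshold is $3\omega/4$. Use $p^\star=3/4$, write $\pi_k(1)=\sigma(x_k)$, and set $y_k=x_k-x^\star$ and $\mu_k=\lambda_k-1$. Then $\mathcal R(K)=\omega\sum_k|\varphi(y_k)|$. Suppose that $K$ is large and
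$$R:=\mathbb E\sum_k|\varphi(y_k)|\le\epsilon K^{2/3}$$
for a sufficiently small constant $\epsilon$.

**Bonuses.** Fix a small constant $b_0\le\omega/4$. A bonus is at most $b_0$ after $n_0=O(\log K)$ pulls. Let $t_0$ be the first episode in which this holds for both arms, or $K+1$ if there is none. Each earlier episode either has $|\varphi(y_k)|\ge1/8$ or pulls an arm with count below $n_0$ with probability at least $1/8$. Hence $\mathbb Et_0=O(R+\log K)$, and $t_0\le K/2$ with probability $1-o(1)$.

We always have $x_{k+1}=(1-\eta\tau)x_k+\eta g_k$ with $|g_k|\le2+\lambda_k$. For $k\ge t_0$, truncation is inactive and
$$g_k=-\omega+B_k+\tau B_k'+\omega_k\lambda_k,$$
where $B_k=b_k(1)-b_k(2)$, $B_k'=(b_k^p(1)-b^p_k(2))\log2$ and $\omega_k=\omega+B_k$. Thus (2) holds with
$$\gamma_k=\eta\omega_k,\qquad\xi_k=\frac{2B_k+\tau B_k'-\tau x^\star}{\omega_k},\qquad\zeta_k=\frac{\tau+\frac34b_k(1)+\frac14b_k(2)}{\omega_k}.$$
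The bonuses are monotone, so $\nu=O(b_0+\tau)$.

**Case 1: $\tau\ge K^{-1/3}$.** Optimism gives $\lambda_{k+1}\le(1-\eta\tau)\lambda_k+\eta|\varphi(y_k)|$. Summing yields $\mathbb E\sum_k\lambda_k\le R/\tau\le\epsilon K$.

Let $w_k=\lambda_k+3\cdot\mathbf 1\{k<t_0\}$, so that $g_k\le w_k-\omega/2$. The logit $x_k$ is a nonnegative combination of the sums $g_i+\dots+g_{k-1}$. If $x_k>0$, then $w$ therefore averages more than $\omega/2$ on some interval ending at $k-1$. Selecting disjoint such intervals greedily from the right gives
$$\#\{k\le K:x_k>0\}\le\frac2\omega\sum_kw_k .$$
The right side has expectation at most $K/2$. Every other episode has $|\varphi(y_k)|\ge1/4$, so $R\ge K/8$, a contradiction.

**Case 2: $\tau<K^{-1/3}$ and $\eta\le K^{-1/15}$.** Let $M=\lfloor\epsilon_0\omega^2K^{2/3}/4\rfloor$. If $\eta\omega M<2$, the first $\Omega(M)$ episodes have $\lambda_k\le1$ and $x_k\le1/2$. This gives $R=\Omega(M)$.

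Otherwise, note that $\|z_1\|\ge1$ and $\|z_{k+1}-z_k\|=O(\eta(1+\|z_k\|))$. Once $\|z_k\|$ first falls to $1/4$, it stays in $[1/8,1/2]$ for $\log^2K$ episodes. Both arms then have probability at least $1/8$, so both reach $n_0$ pulls with probability $1-o(1)$.

Thus, with probability $1-o(1)$, we have $t_0\le K/2$ and $\|z_{t_0}\|\ge1/8$. On the next $M$ episodes, $\sum\beta_k^2/\gamma_k^2\le\epsilon_0$ and $\sum\gamma_k\ge1$. Lemma 4.1(a,c) again gives $R=\Omega(M)$. This is a contradiction for small $\epsilon$.

**Case 3: $\tau<K^{-1/3}$ and $\eta>K^{-1/15}$.** Let $M=\lceil C\eta^{-2}\log K\rceil$ for a large constant $C$. Condition on the history before an episode $j\ge t_0$. The string of the next $M$ arms determines the run. Call a string *quiet* if $|y_k|\le1/(10M)$ for $j\le k\le j+M$. For a quiet string, (2) gives $|\mu_k|\le1/2$ for $j\le k<j+M$, so these values are unclipped.

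Pair each string that starts with $(1,2)$ with the string that starts with $(2,1)$ and continues identically. The two runs share $z_{j+1}$. Their values of $B_{j+1}$ differ by $\Omega(K^{-3/2})$, and $B'$ is a positive multiple of $B$. So their values of $y_{j+2}$ differ by $\Omega(K^{-2})$.

From episode $j+2$ on, the two runs have the same counts, and hence the same coefficients. If both strings were quiet, Lemma 4.2 would make their distance exceed $2$ by episode $j+M-1$. This is impossible.

Under independent draws from $(3/4,1/4)$, paired strings are equally likely. Quiet strings therefore have total probability at most $13/16$. Under RPD, each quiet string is at most $e^{1/10}$ times as likely, because $\log\sigma$ is $1$-Lipschitz. So the string is not quiet with probability at least $1/10$. Summing over disjoint blocks in $[K/2,K]$ gives
$$R=\Omega(K/M^2)=\Omega(K^{11/15}/\log^2K),$$
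a contradiction. ∎

## D Regret Analysis

In the first two proofs, all unhatted values refer to $\mathcal M^\circ$. The multiplier $\lambda^\circ$ minimizes the smooth convex function $\max_\pi\mathcal L_\tau(\pi,\lambda)$ over $\Lambda$. With $v^\circ\in[0,G]$ the soft value function at $\lambda^\circ$, the optimality conditions are
$$\begin{aligned}\tau\log\pi_h^\circ&=r_h^\circ+\lambda^{\circ\top}u_h^\circ+p_h^\circ v^\circ_{h+1}-v_h^\circ,\\ \lambda^\circ&=\mathrm{proj}_\Lambda\big((1-\eta\tau)\lambda^\circ-\eta(V_u^{\pi^\circ}-c)\big).\end{aligned}\tag{10}$$

**Proof of Lemma 5.1.** Drop the index $k$. Put $\ell=\lambda-\lambda^\circ$ and $e=e_r+\lambda^\top e_u+\tau e_\psi$, so that $0\le e\le\bar e\le G$. Define
$$g=\hat Q_r+\lambda^\top\hat Q_u+\tau\hat Q_\psi-v^\circ,\qquad w=\ell^\top u^\circ+e+\tau\log(\pi^\circ/\pi).$$
By (10), $g=Q_w^\pi$. The next policy is proportional to $\pi\exp(\eta g)$.

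Each update multiplies the logits by $1-\eta\tau$ and adds a number in $[0,\eta G]$. They therefore stay in $[0,G/\tau]$. Hence $\tau|\log(\pi^\circ/\pi)|\le2G$ and $|g|\le3G$.

Since $\exp(x)\le1+x+x^2$ for $x\le1$, the performance difference identity bounds the change of the KL term by
$$-\eta(V_w^{\pi^\circ}-V_w^\pi)+\eta^2N_1,\qquad N_1=\mathbb E_{P^\circ}\sum_h\langle\pi_h,g_h^2\rangle(s_h).$$
Moreover,
$$V_w^{\pi^\circ}-V_w^\pi\ge\ell^\top(V_u^{\pi^\circ}-V_u^\pi)+V_e^{\pi^\circ}-V_e^\pi+\tau\,\mathrm{KL}(P^\circ\|P).$$

We have $\hat V_u=V_u^\pi+V^\pi_{e_u}$. By (10) and nonexpansiveness of the projection, the dual term changes by at most
$$-\eta\ell^\top(\tau\ell+V_u^\pi-V_u^{\pi^\circ}+V^\pi_{e_u})+\eta^2N_2,\qquad N_2=\|\tau\ell+\hat V_u-V_u^{\pi^\circ}\|^2 .$$
The bilinear terms cancel, leaving
$$\Phi_{k+1}\le(1-\eta\tau)\Phi+\eta(V_e^\pi-V_e^{\pi^\circ}-\ell^\top V_{e_u}^\pi)+\eta^2(N_1+N_2).\tag{11}$$

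*First-order terms.* We use $\sum(\sqrt P-\sqrt{P^\circ})^2\le\mathrm{KL}(P^\circ\|P)\le\Phi$. Split $\bar e$ according to whether it exceeds $\tau$. Since $e\ge0$ and $(P-P^\circ)_+\le2\sqrt P\,|\sqrt P-\sqrt{P^\circ}|$, Cauchy–Schwarz gives
$$V_e^\pi-V_e^{\pi^\circ}\le\mathcal E+2\sqrt{H\tau\Phi\mathcal E}.$$
Likewise,
$$|\ell^\top V_{e_u}^\pi|\le\frac{\|\ell\|_\infty}{\lambda_{\max}}V^\pi_{\bar e}\le\mathcal E+\sqrt{2H\tau\Phi\mathcal E}.$$
Together, these are at most $\tau\Phi/4+O(H\mathcal E)$.

*Second-order terms.* For $F\ge0$, the pointwise bound $P^\circ\le2P+2(\sqrt P-\sqrt{P^\circ})^2$ gives the standard change of measure (cf. Foster et al., 2021)
$$\mathbb E_{P^\circ}F\le2\mathbb E_PF+2\|F\|_\infty\Phi .\tag{12}$$
The same holds with $P$ and $P^\circ$ exchanged. Since $g=Q_w^\pi$, (12) and Jensen's inequality give
$$N_1\le2H^2\,\mathbb E_P\sum_hw_h^2+O(HG^2\Phi).$$

For $t=\log(\pi^\circ/\pi)$, we have $\tau^2t^2\le4G^2\min\{1,t^2\}=O(G^2)(1-\exp(t/2))^2$. At each state, the $\pi$-average of $(1-\exp(t/2))^2$ is the squared Hellinger distance between the two policies. This is at most $2$ and at most their KL divergence. By (12), the log-ratio therefore contributes $O(HG^2\Phi)$ to $\mathbb E_P\sum_hw_h^2$. The other two parts of $w$ contribute $O(HI\Phi+G\mathcal E)$.

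Pinsker's inequality gives $N_2=O(IH^2\Phi+HG\mathcal E)$. Thus $N_1+N_2=O(H^3G^2\Phi+H^2G\mathcal E)$. Substituting into (11) proves the lemma. ∎

**Proof of Lemma 5.2.** For every policy $\pi$,
$$V_r^\pi+\lambda^{\circ\top}(V_u^\pi-c)\le\mathcal L_\tau(\pi,\lambda^\circ)\le\mathcal L_\tau(\pi^\circ,0)\le V_r^{\pi^\circ}+\tau H\log A .$$
Taking $\pi$ optimal bounds the suboptimality of $\pi^\circ$ by $\tau H\log A$. Taking a Slater policy gives $\|\lambda^\circ\|_1\le2H/\Xi<\lambda_{\max}$. Then (10) yields $c_i-V_{u_i}^{\pi^\circ}\le\tau\lambda_i^\circ\le2\tau H/\Xi$. By Pinsker's inequality, replacing $\pi^\circ$ with $\pi_k$ changes each value by at most $H\sqrt{\Phi_k}$. ∎

**Proof of Theorem 5.2.** We may assume $\tau\log A\le1$, since otherwise $K\le\log^3A$. For $x=(h,s,a)$, let $n_k(x)$ be its count before episode $k$, and let $d_k(x)$ be its true visitation probability under $\pi_k$.

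*Success event.* Müller et al. (2024, Appendix E) prove that the following hold with probability at least $1-\delta$, for all episodes, all triples and $f\in\{r,u_i\}$:

- $|\bar f-f|\le b^r$ and $H\|\bar p-p\|_1\le b^p$.
- All residuals relative to the true CMDP, including $e_\psi$, are nonnegative.
- $\sum_k(\hat V_f^k-V_f^{\pi_k})\lesssim\sqrt K$, and each summand is nonnegative.

Choose $1\le\Gamma\lesssim1$ large enough that $b\le\Gamma/\sqrt{n\vee1}$ and that, with probability at least $1-\delta$, every triple satisfies the following.

1. Between counts $n\ge1$ and $n+m$, the absolute changes in $\bar f$, $b$ and $H\bar p$ (in $\ell_1$) total at most $\Gamma\sqrt m/n$.
2. At count $n\ge1$, $\bar p(s')\le(1+1/H)p(s')+\Gamma/n$ for all $s'$.
3. On each interval of episodes containing $m$ visits, $\sum_kd_k(x)\le2m+\Gamma$.

For item 1, an empirical mean changes by $m/(n+m)$ times the difference between the means of the new and old samples. Hoeffding's inequality bounds this by
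$$\lesssim\frac m{n+m}(m^{-1/2}+n^{-1/2})\le2\sqrt m/n .$$
The bonus obeys the same bound directly. Items 2 and 3 follow from the Bernstein and Freedman inequalities. All three use union bounds. Splitting item 3 over dyadic ranges of the count gives
$$\sum_{k,x}\frac{d_k(x)}{n_k(x)\vee1}\lesssim1 .\tag{13}$$

*Windows.* Divide the episodes into blocks of length $W=\lceil8\log K/(\eta\tau)\rceil$, the last possibly shorter. A *window* consists of two consecutive blocks. For each triple, let $n$ be its count at the start of the window and $m$ its number of visits within the window.

Put $n_0=64\Gamma^2$, and call the window *good* if $m\le n/n_0$ for all triples. In any other window, some count leaves zero or grows by a factor $1+1/n_0$. There are $\lesssim1$ such windows. Their second blocks, together with the very first block, cost $\lesssim W$.

*A reference CMDP.* Fix a good window. At triples with $n<n_0$, let $\mathcal M^\circ$ agree with the true CMDP. At the others, use the estimates from the start of the window:
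$$p^\circ=\bar p,\qquad f^\circ=\bar f+b-\Delta,\qquad\Delta=\Gamma\sqrt m/n\le b^p/8 .$$
This model depends on later samples through $m$. That is harmless, because Lemmas 5.1 and 5.2 are deterministic.

At triples with $n\ge n_0$, we have $b\le1/8$. Hence $\bar f+b\le1$ throughout the window, $f^\circ\in[0,1]$, and $\hat Q_f$ is not truncated. Item 1 gives $0\le e_f\le2\Delta$. Since $0\le\hat V_{\psi,h+1}\le(H-h+1)\log A$, it also gives $0\le e_\psi\le2b^p\log A$.

At triples with $n<n_0$, we have $m=0$, the residuals are nonnegative, and $\bar e\le G$. So at every triple,
$$\min\{\bar e,\bar e^2/\tau\}\lesssim\frac m{\tau(n\vee1)^2}+\frac1{n_k\vee1}.\tag{14}$$

For $V\in[0,H]^S$, we have $|(p^\circ-p)V|\le b^p/2$, and so $f^\circ+p^\circ V\ge f+pV$. Thus every policy has at least as much reward and constraint value in $\mathcal M^\circ$ as in the true CMDP. In particular, the optimal value and the Slater gap do not decrease.

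Nonnegative residuals also imply that the values of $\pi_k$ in $\mathcal M^\circ$ are at most $\hat V_f^k$. By Lemma 5.2, the true error of $\pi_k$ for each $f$ is therefore
$$\lesssim\sqrt{\Phi_k}+\tau+(\hat V_f^k-V_f^{\pi_k}).\tag{15}$$

*Summation.* The left side of (14) is at most $G$. Backward induction with item 2, as in Azar et al. (2017), lets us replace $p^\circ$ by $p$ in $\mathcal E_k$. This costs a factor $(1+1/H)^H\le3$ and an added reward $SHG\Gamma/(n\vee1)$. Since $n_k\le2n$, the added reward is absorbed by the last term of (14).

Let $X$ be the part of (13) belonging to the window. By item 3, $\eta\le\tau$ and $m\le m^2$, summing over the window gives
$$\eta\sum_k\mathcal E_k\lesssim\sum_x\Big(\frac m{n\vee1}\Big)^2+\eta X .$$
The bound on the logits gives $\Phi\le2HG/\tau+I\lambda_{\max}^2$ at the start of the window. By Lemma 5.1, every episode in the second block then satisfies
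$$\sqrt{\Phi_k}\lesssim\frac1K+\sum_x\frac m{n\vee1}+\sqrt{\eta X}.$$

Each episode belongs to at most two windows. Over good windows, the ratios $m/(n\vee1)$ sum to $\lesssim1$, because $m/n\le2\log(1+m/n)$ for $1\le m\le n$. By (13), the values $X$ also sum to $\lesssim1$. There are at most $K/W$ windows. Summing (15) and applying Cauchy–Schwarz gives
$$\mathcal R(K)\lesssim W+\sqrt{\eta WK}+\tau K+\sqrt K\lesssim\tau^{-2}+\sqrt{K/\tau}+\tau K .$$
For $\tau=K^{-1/3}$, each of the last three terms equals $K^{2/3}$. ∎
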